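\documentclass[12pt]{article}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RN}{\mathbb{R}^N}
\newcommand{\rmP}{\mathrm{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\g}{\,|\,}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{Hamiltonian Monte Carlo with Echoes; Bounded Leapfrog Cost per Swap for Regular Log-Concave Modes.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In dimension $N$, Metropolis-adjusted Hamiltonian Monte Carlo (HMC) typically takes $N^{1/4}$ leapfrog steps per effective sample, and replica exchange multiplies this by $N$. We introduce \emph{echo} moves, which integrate forward at one temperature and back at a nearby one, so that the integration errors nearly cancel. A mixture of echoes and random walk steps is exactly reversible, and takes a bounded expected number of leapfrog steps. Consider a well-conditioned log-concave target with bounded derivatives through order six, and with finite-range or mean-field coupling. We prove that a chosen observable with the same smoothness and variance of order $N$, such as the log likelihood, then has autocorrelation time bounded in $N$. For separated modes of this kind, random-scan replica exchange costs $O(N)$ gradients per effective sample of every observable, provided the log mode weights have bounded variation along the ladder and the hottest replica mixes. On a Gaussian example no local kernel improves on $N$ iterations, and ordinary HMC needs order $N^{5/4}$ leapfrog steps for any ladder, step sizes and trajectory lengths.
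\end{abstract}

\section{Introduction}

A Bayesian inverse problem is solved by drawing samples $X\in\RN$ from a posterior. Most of the work goes into gradients of the forward model, so samplers are compared by gradient evaluations per effective sample. For Hamiltonian Monte Carlo (HMC) on product targets, this number is of order $N^{1/4}$ \cite{Neal2011,Beskos}. The growth comes from the Metropolis test, which adds up the integration errors of all $N$ coordinates.

Multi-modal posteriors are commonly handled with Replica Exchange Monte Carlo (REMC). When the data inform a fixed fraction of the coordinates, REMC needs about $\sqrt N$ replicas, and about $N$ local updates for each sample it delivers. That count assumes \emph{efficient local exploration} (ELE), meaning that each update draws a fresh value of the log likelihood \cite{Syed}. With full-length HMC trajectories as updates, the total is $N^{5/4}$ gradients.

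Langmore, Dikovsky, Geraedts, Norgaard and von Behren \cite{Langmore} proposed shorter trajectories. Their \emph{leapfrog heuristic} divides the usual number of steps by $\sqrt{1+\gamma}$, where $\gamma$ is the sum of the rejection odds of the swaps. They noted that this violates ELE, and found that it worked well in their experiments. In the regime just described $\gamma$ is of order $\sqrt N$, so the two factors of $N^{1/4}$ cancel. The heuristic then asks for a number of leapfrog steps per swap that does not grow with dimension. This paper asks whether so few steps can be enough.

With ordinary HMC they cannot, but with a different arrangement of the same leapfrog steps they can. We prove three results.
\begin{enumerate}
\item There is an exactly reversible kernel, of bounded expected cost, under which a chosen observable $V$ has asymptotic variance $O(N)$ (theorem \ref{thm:echo}). If $\Var V$ is of order $N$, an effective sample of $V$ costs $O(1)$ gradients. The potential and $V$ must be \emph{regular} in the sense of section \ref{sec:regular}: the target is well-conditioned and log-concave, and both are smooth, with finite-range or mean-field coupling.
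\item Suppose the posterior has separated regular modes, whose log weights have bounded variation along the ladder, and suppose the hottest replica mixes. Then random-scan REMC with this kernel and ordinary swaps costs $O(N)$ gradients per effective sample, for every observable (theorem \ref{thm:remc}). ELE is not assumed.
\item On a Gaussian problem with two modes, the same scheme needs order $N$ iterations with any local kernel. With ordinary HMC it needs order $N^{5/4}$ leapfrog steps for any ladder, step sizes and trajectory lengths, and order $N^{3/2}$ if the heuristic is followed (theorem \ref{thm:lower}).
\end{enumerate}
These are scaling laws for chains in equilibrium. They say nothing about burn-in, and their constants are not optimized.

There are other ways to reduce the factor $N^{1/4}$. Integrators of higher order lower the exponent on smooth products, without reaching zero \cite{Neal2011,Beskos}. Dropping the Metropolis test can leave a small bias in low dimensional marginals \cite{Chen}. See \cite{Guo} for recent approximate samplers with subpolynomial query counts under functional inequalities. Closest to this paper are multilevel estimators \cite{Giles,RheeGlynn,GlynnRhee}. See \cite{GeLeeLu} for their use with normalizing constants, and \cite{Chada} for an unbiased version whose variance is dimension-free on products. We borrow their random levels and their coupling. They return signed combinations of function values, whereas a swap needs a state with the correct law. Here the subtraction of two levels is replaced by a composition of bijections, which can be put through a Metropolis test. Proposals that leave a temperature and return to it go back to \cite{Neal1996}, and the link between energy autocorrelation and annealing cost is known from \cite{Sivak}. We know of no earlier Metropolis-adjusted leapfrog sampler with the property in item 1.

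Section \ref{sec:structure} describes the posteriors considered, and section \ref{sec:review} reviews efficiency and HMC. Section \ref{sec:echo} introduces echoes. Section \ref{sec:tempering} applies them to REMC, and uses only the statements of section \ref{sec:echo}. Estimates on the integrator are in the appendix.

\section{Some structures found in inverse problems}
\label{sec:structure}

\subsection{Regular potentials}
\label{sec:regular}
Let $\pi\propto e^{-U}$ be a density on $\RN$, and let $V$ be an observable. Write
\[
  U_t := U+tV,\qquad \pi_t\propto e^{-U_t}.
\]
If $V$ is the negative log likelihood, $t$ is a change in inverse temperature.

We call $(U,V)$ \emph{regular}, with constant $L\geq1$, if both functions are $C^6$, $\nabla^2U\succeq I/L$, and in some Cartesian coordinate system one of the following holds for both $W=U$ and $W=V$.
\begin{description}
\item[Finite range.] The coordinates are the vertices of a graph whose balls of radius $r$ have at most $L(1+r)^L$ vertices. We have $\partial_i\partial_kW\equiv0$ unless $i$ and $k$ are equal or adjacent. All partial derivatives of $W$ of orders $2,\ldots,6$ are bounded by $L$. In this case put $\|v\|_p:=(N^{-1}\sum_i|v_i|^p)^{1/p}$.
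\item[Mean field.] For $k=2,\ldots,6$ and all $x$, the operator norm of $D^kW(x)$ is at most $LN^{1-k/2}$. In this case put $\|v\|_p:=|v|/\sqrt N$ for every $p$.
\end{description}
In either case we also require $\|\nabla W(0)\|_p\leq Lp$ for all $p\geq2$. Here $|v|$ is the Euclidean norm. Our samplers commute with rotations and translations, so they need not know the coordinate system or the graph.

The first case contains products of smooth strongly log-concave factors, which are the setting of the classical scaling laws. It also contains deconvolution problems
\[
  U(x)=\tfrac12|x|^2+\beta V(x),\qquad V(x)=\sum_m\phi_m\big((Ax)_m\big),\qquad 0\leq\beta\leq1.
\]
Here $A$ is a blur of fixed width on a lattice, and the misfits $\phi_m$ are convex, with $\phi_m'(0)$ and the derivatives of orders $2,\ldots,6$ bounded. The second case allows dense coupling. It says that $W(x)=Nw(x/\sqrt N)$ for a function $w$ with dimension-free derivative bounds. It contains the well-conditioned linear Gaussian problems with data of norm $O(\sqrt N)$.

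Throughout, $C$ is a constant that may change from line to line. It depends only on $L$ and on any exponents $p,k$ being used. We fix $t_0\in(0,1]$, depending only on $L$, such that $I/(2L)\preceq\nabla^2U_t\preceq CI$ for $|t|\leq t_0$.

\subsection{Multi-modal posteriors}
\label{sec:modes}
We idealize separated modes by giving the state a label. The state is $(s,x)$, where $s$ lies in a finite set of any size, and local moves cannot change $s$. A \emph{ladder} is a sequence of densities
\[
  \nu_r(s,x)=w_r(s)\,\nu_r^s(x),\qquad r=1,\ldots,R,
\]
with mode weights $w_r(s)>0$. The posterior is $\nu_1$, and $\nu_R$ is the hottest density.

The ladder is \emph{regular with spacing $\delta$} if for every $r$ and $s$ there is a regular pair $(U,V)$, with a common $L$, such that $\nu_r^s=\pi$ and each neighbor $\nu^s_{r\pm1}$ equals $\pi_\lambda$ for some $|\lambda|\leq\delta$. The main example is likelihood tempering, $\nu_r\propto p(s,x)\,p(y\g s,x)^{\beta_r}$, with $V=-\log p(y\g s,\cdot)$. If each mode is regular for all $\beta\in[0,1]$, then $R=1+\lceil1/\delta\rceil$ equally spaced values of $\beta$ suffice. Different modes may have different shapes and energies.

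We measure the drift of the weights by
\[
  \Omega:=\sum_{r<R}\max_s\left|\log\frac{w_{r+1}(s)}{w_r(s)}\right|.
\]

\subsection{Model problem: Two Gaussian modes}
\label{sec:model}
Lower bounds are proved for a standard normal prior and $V=|x|^2/2$, with two equally likely labels:
\begin{align}
  \label{eq:model}
  w_r(\pm1)=\tfrac12,\qquad \nu_r^s=\calN\big(0,(1+\beta_r)^{-1}I\big),\qquad 1=\beta_1>\cdots>\beta_R=0.
\end{align}
These modes are regular with $L=2$, and $\Omega=0$.

\section{Review of efficiency and HMC}
\label{sec:review}

\subsection{Statistical efficiency}
A reversible chain $X^0,X^1,\ldots$ in equilibrium has Dirichlet form $\calE(\varphi):=\frac12\E\{(\varphi(X^1)-\varphi(X^0))^2\}$. For a non-constant, square integrable $f$, define
\begin{align}
  \label{eq:time}
  \calT(f):=\frac{2}{\Var f}\,\sup_\varphi\frac{\Cov(f,\varphi)^2}{\calE(\varphi)}.
\end{align}
It is enough to take the supremum over bounded $\varphi$. The asymptotic variance of the sample mean of $f$ is $(\calT(f)-1)\Var f$ \cite{KV}. Thus $\calT(f)$ is one plus the integrated autocorrelation time. The \emph{cost per effective sample} is $\calT(f)$ times the expected cost of an iteration. An evaluation of a tempered log density or its gradient has unit cost.

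We use one published bound on a spectral gap. Let $aI\preceq\nabla^2U\preceq bI$ with $a>0$. Then random walk Metropolis with proposal $\calN(x,I/N)$ has gap at least $10^{-4}ae^{-2b}/N$ \cite[theorem 1]{ALPW}. For a regular target, this gives
\begin{align}
  \label{eq:rw}
  \Var_\pi\varphi\leq CN\,\calE_{rw}(\varphi).
\end{align}
``Random walk step'' always refers to this kernel.

\subsection{Description of HMC}
A leapfrog step of size $h$ for the potential $U$ updates position and momentum by
\[
  \xi\leftarrow\xi-\tfrac h2\nabla U(x),\qquad x\leftarrow x+h\xi,\qquad \xi\leftarrow\xi-\tfrac h2\nabla U(x).
\]
It is a volume preserving bijection. Its inverse is the same step with the momentum negated before and after.

\emph{Ordinary HMC} draws $\xi\sim\calN(0,I)$ and takes $\ell\geq1$ steps. It accepts the end point with probability $\min\{1,e^{-\Delta H}\}$, where $H=U(x)+|\xi|^2/2$. We allow $(h,\ell)$ to be random, independently of $(x,\xi)$.

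\section{Echo moves}
\label{sec:echo}

Integrate forward with the potential $U_t$, and then backward with $U_{t'}$. If $t=t'$ we return exactly to the start, whatever the step size. If $t-t'$ is of order $N^{-1/2}$, we return to a nearby point, and the two energy errors nearly cancel. The displacement approximates the response of the state to a change in temperature, which is the direction needed to refresh $V$. Because a coarse integrator gets that direction slightly wrong, we occasionally make a move that accounts for the difference between a finer echo and a coarser one.

\subsection{Description of the kernel}
There are three tuning constants: a duration $T$, an integer $m_0$, and a width $c$. Put $J:=\lceil\frac23\log_2N\rceil$. For levels $j=0,\ldots,J$, set
\begin{align}
  \label{eq:levels}
  h_j:=2^{-j}T,\qquad m_j:=(j+1)m_0,\qquad \tau_j:=\frac{c\,2^{3j/4}}{\sqrt N},\qquad a_j\propto2^{-5j/4},
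\end{align}
with $\sum_ja_j=1$. Note that $\tau_j\leq2c$. Let $q_j$ be the probability density on $[-\tau_j,\tau_j]$ proportional to $(1-t^2/\tau_j^2)^4$.

The extended state $z=(x,\xi_1,\ldots,\xi_m)$ carries several momenta. Write
\[
  H_t(z):=U_t(x)+\tfrac12\sum_b|\xi_b|^2,\qquad \Pi_t\propto e^{-H_t}.
\]
The \emph{pass} $\Phi^j_t$ acts on $x$ and on the \emph{last} $m_j$ momenta, taken in order. For each of them it runs one \emph{block}: the pair $(x,\xi_b)$ is replaced by the result of $2^j$ leapfrog steps of size $h_j$ for $U_t$. A pass is therefore a run of unadjusted HMC which keeps its used momenta. It is a volume preserving bijection. Its inverse is a pass through the momenta in reverse order, with signs flipped.

Let $\Phi^{-1}_t$, the pass of level $-1$, be the identity. Inverse maps are always written with parentheses. For a level $j$ and a center $\lambda$, define
\begin{align}
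  \label{eq:theta}
  \Theta_t:=(\Phi^{j-1}_\lambda)^{-1}\circ\Phi^{j-1}_{\lambda+t}\circ(\Phi^j_{\lambda+t})^{-1}.
\end{align}
The proposal is $\Theta_{t'}\circ(\Theta_t)^{-1}$. At level $0$ it equals $(\Phi^0_{\lambda+t'})^{-1}\circ\Phi^0_{\lambda+t}$, the plain echo described above.

\begin{algorithm}[h]
  \SetAlgoLined
  With probability $1/3$, take a random walk step from $x$ and stop\;
  With probability $1/2$ set $\lambda=0$. Otherwise draw $\lambda$ uniformly from $[-c/\sqrt N,c/\sqrt N]$\;
  Draw a level $j$ with probability $a_j$\;
  Draw $\xi_1,\ldots,\xi_{m_j}\sim\calN(0,I)$ and $t,t'\sim q_j$, all independently\;
  Set $z=(x,\xi_1,\ldots,\xi_{m_j})$ and $z'=\Theta_{t'}((\Theta_t)^{-1}z)$\;
  With probability $\min\{1,e^{H_0(z)-H_0(z')}\}$, replace $x$ by the position of $z'$\;
  \caption{One step of the echo kernel for the pair $(U,V)$.}
  \label{alg:echo}
\end{algorithm}

\begin{proposition}
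  \label{prop:exact}
  For any $C^1$ functions $U$ and $V$ with $e^{-U}$ integrable, algorithm \ref{alg:echo} is reversible with respect to $\pi$. Its expected cost is at most a universal constant times $m_0$.
\end{proposition}
\begin{proof}
  Given $\lambda$ and $j$, the map $(z,t,t')\mapsto(z',t',t)$ is a volume preserving involution, and it leaves $q_j(t)q_j(t')$ unchanged. The last line of the algorithm is its Metropolis test. A proposal takes at most six passes of at most $m_j2^j$ steps each, and $\sum_j(j+1)2^{-j/4}<\infty$.
\end{proof}

Correctness therefore does not depend on regularity. Regularity is used to bound the efficiency.

\begin{theorem}
  \label{thm:echo}
  For every $L$ there are $T$, $m_0$, $c$ and $C$ such that the following holds in every dimension. If $(U,V)$ is regular with constant $L$, the Dirichlet form $\calE$ of algorithm \ref{alg:echo} satisfies, for all bounded $\varphi$,
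  \begin{align}
    \label{eq:cov}
    \Cov_\pi(V,\varphi)^2&\leq CN\,\calE(\varphi),\\
    \label{eq:shift}
    \big(\pi_\mu(\varphi)-\pi(\varphi)\big)^2&\leq C\,\calE(\varphi)\qquad\mbox{whenever }|\mu|\leq c/\sqrt N.
  \end{align}
  In particular, if $\Var_\pi V\geq N/L$, the cost per effective sample of $V$ is bounded by a constant depending only on $L$.
\end{theorem}

Inequality \eqref{eq:shift} will take the place of ELE in section \ref{sec:tempering}.

\subsection{Cancellation of the integration error}
Fix $|\lambda|\leq c/\sqrt N$. The size of an extended state with $m$ momenta is measured by
\[
  B_p:=m+\|x\|_p+\sum_b\|\xi_b\|_p.
\]
The next two lemmas hold for a suitable choice of $T$, $m_0$ and $c$. They are proved in appendix \ref{app:lemmas}.

\begin{lemma}
  \label{lem:moments}
  Let $z\sim\Pi_\lambda$. For all $p,k\geq2$ we have $\E B_p^k\leq Cm^k$ and $\rmP[B_p>Cm]\leq CmN^{-k}$. The ratio $\omega:=\pi_\lambda/\pi$ satisfies $\pi(\omega^k)\leq C$ for $|k|\leq5$.
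\end{lemma}

For $z$ with $m_j$ momenta, define the energy change of a proposal, and the first order energy change of a plain echo, by
\begin{align*}
  \Lambda_j(t,t')&:=H_\lambda\big(\Theta_{t'}(\Theta_t)^{-1}z\big)-H_\lambda(z),\\
  G_j(z)&:=\frac{\partial}{\partial t}\Big|_{t=0}H_\lambda\big((\Phi^j_{\lambda+t})^{-1}\Phi^j_\lambda z\big).
\end{align*}
Let $\bar G_j(x)$ be the mean of $G_j$ over standard normal momenta. Put $G_{-1}=\bar G_{-1}=0$.

\begin{lemma}
  \label{lem:cancel}
  There is an exponent $p$, depending only on $L$, such that:
  \begin{enumerate}
  \item[(a)] For $|t|,|t'|\leq9\tau_j$, the partial derivatives of $\Lambda_j$ of order at most three are bounded by $CN4^{-j}B_p^C$.
  \item[(b)] The function $\bar G_J+V-\pi_\lambda(V)$ has norm at most $C$ in $L^4(\pi_\lambda)$.
  \end{enumerate}
\end{lemma}

\subsection{Proof of theorem \ref{thm:echo}}
Let $\calE_{\lambda,j}$ be the Dirichlet form of the echo with center $\lambda$ and level $j$, and put $\calE_\lambda:=\sum_ja_j\calE_{\lambda,j}$. We will show that
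\begin{align}
  \label{eq:key}
  \Cov_{\pi_\lambda}(V,\varphi)^2\leq C\big(N\calE_\lambda(\varphi)+\Var_\pi\varphi\big),\qquad|\lambda|\leq c/\sqrt N.
\end{align}
This is enough. Indeed, $3\calE$ is the sum of $\calE_{rw}$, $\calE_0$, and the average of $\calE_\lambda$ over $\lambda$. By \eqref{eq:rw}, $\Var_\pi\varphi\leq CN\calE(\varphi)$. Taking $\lambda=0$ gives \eqref{eq:cov}. For \eqref{eq:shift}, write $\pi_\mu(\varphi)-\pi(\varphi)=-\int_0^\mu\Cov_{\pi_\lambda}(V,\varphi)\dd\lambda$. By Cauchy--Schwarz, its square is at most $2c^2/N$ times the average of the left side of \eqref{eq:key}.

To prove \eqref{eq:key}, assume $\pi(\varphi)=0$. We view an echo as an update of the scalar $t$ with $(\Theta_t)^{-1}z$ held fixed, as in parameter expansion \cite{LiuWu}. At level $j$, let $z\sim\Pi_\lambda$ and $t\sim q_j$ be independent, and let $x$ be the position of $z$. Define
\[
  \zeta:=(\Theta_t)^{-1}z,\qquad\psi(v):=H_\lambda(\Theta_v\zeta),\qquad S_j:=\psi'(t)-\frac{q_j'(t)}{q_j(t)}.
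\]
By volume preservation, $(\zeta,t)$ has density $q_j(t)\Pi_\lambda(\Theta_t\zeta)$. Given $\zeta$, the density of $t$ is proportional to $q_je^{-\psi}$, which vanishes at $\pm\tau_j$. Hence
\begin{align}
  \label{eq:score}
  \E\{S_j\g\zeta\}=0.
\end{align}

\paragraph{Step 1: $V$ is nearly a sum of averaged scores.}
Since $t$ is independent of $z$, the term $q_j'/q_j$ has mean zero given $x$. The other term is $\psi'(t)=\partial_2\Lambda_j(t,t)$. Put $Q^j_t:=(\Phi^j_{\lambda+t})^{-1}\Phi^j_\lambda$. Then $Q_0^j$ is the identity, and \eqref{eq:theta} gives $\Theta_t(\Theta_0)^{-1}=(Q^{j-1}_t)^{-1}Q^j_t$. By the chain rule,
\[
  \partial_2\Lambda_j(0,0)=G_j-G_{j-1},
\]
where $G_{j-1}$ is evaluated at $x$ and the last $m_{j-1}$ momenta.

Expand $\partial_2\Lambda_j(t,t)$ about $t=0$, with $z$ fixed. The linear term has mean zero. By lemmas \ref{lem:moments} and \ref{lem:cancel}(a), the remainder has $L^4$ norm at most
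\begin{align}
  \label{eq:summable}
  C\tau_j^2N4^{-j}m_j^C\leq C2^{-j/2}(j+1)^C.
\end{align}
This is summable in $j$, and the differences $\bar G_j-\bar G_{j-1}$ telescope. With lemma \ref{lem:cancel}(b), we obtain
\begin{align}
  \label{eq:decomp}
  V(x)-\pi_\lambda(V)=-\sum_{j=0}^J\E\{S_j\g x\}+\eta(x),\qquad\|\eta\|_{L^4(\pi_\lambda)}\leq C.
\end{align}

\paragraph{Step 2: the score has size $1/\tau_j$.}
We drop the index $j$ from $S$, $\tau$ and $q$. Let $\calG$ be the event that $|\psi''|\leq C_*/\tau^2$ on $[-9\tau,9\tau]$. It depends only on $\zeta$. We have $\psi''(v)=\partial_2^2\Lambda_j(t,v)$, and the right side of \eqref{eq:summable} is bounded. So lemmas \ref{lem:moments} and \ref{lem:cancel}(a) let us choose $C_*$, independent of $j$ and $N$, with
\begin{align}
  \label{eq:bad}
  \rmP[\calG^c]\leq CN^{-16}.
\end{align}

Volume preservation gives, for either sign,
\[
  \E\big\{e^{\psi(t)-\psi(t\pm8\tau)}\g t\big\}=\int\Pi_\lambda(\Theta_{t\pm8\tau}\zeta)\dd\zeta=1.
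\]
On $\calG$, the exponent is at least $\mp8\tau\psi'(0)-C$. Therefore $\E\{e^{8\tau|\psi'(0)|}1_\calG\}\leq C$.

Let $O$ be the oscillation of $\psi$ on $[-\tau,\tau]$. On $\calG$ we have $O\leq2\tau|\psi'(0)|+C$ and $\tau|\psi'(t)|\leq\tau|\psi'(0)|+C$. Our choice of $q$ gives $\E|\tau q'(t)/q(t)|^4\leq C$. It follows that
\begin{align}
  \label{eq:fourth}
  \|S1_\calG\|_{L^4}\leq C/\tau,\qquad\|e^O1_\calG\|_{L^4}\leq C.
\end{align}

\paragraph{Step 3: comparison with the Dirichlet form.}
Given $\zeta$, let $t'$ be an independent copy of $t$. Put $z':=\Theta_{t'}\zeta$, with position $x'$ and score $S'$. Then $(\zeta,t',z')$ has the same law as $(\zeta,t,z)$. By \eqref{eq:score},
\[
  \E\{S\varphi(x)1_\calG\}=\tfrac12\E\{(S-S')(\varphi(x)-\varphi(x'))1_\calG\}.
\]
The density of $(\zeta,t,t')$ is $q(t)q(t')\Pi_\lambda(z)\Pi_\lambda(z')/Z(\zeta)$, where $Z(\zeta):=\int q(v)\Pi_\lambda(\Theta_v\zeta)\dd v$. In the same variables,
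\[
  2\calE_{\lambda,j}(\varphi)=\int q(t)q(t')\min\{\Pi_0(z),\Pi_0(z')\}\,(\varphi(x)-\varphi(x'))^2\dd\zeta\dd t\dd t'.
\]
Both $\Pi_\lambda(z)$ and $\Pi_\lambda(z')$ are at most $e^OZ(\zeta)$. So the ratio of the two weights satisfies
\[
  \frac{\Pi_\lambda(z)\Pi_\lambda(z')}{Z(\zeta)\min\{\Pi_0(z),\Pi_0(z')\}}\leq e^O\big(\omega(x)+\omega(x')\big).
\]
Apply Cauchy--Schwarz, and then H\"older's inequality with \eqref{eq:fourth} and $\E\,\omega(x)^4=\pi(\omega^5)\leq C$. This gives
\begin{align}
  \label{eq:good}
  \begin{split}
  \big(\E\{S\varphi(x)1_\calG\}\big)^2
  &\leq\tfrac12\,\calE_{\lambda,j}(\varphi)\,\E\big\{(S-S')^2e^O(\omega(x)+\omega(x'))1_\calG\big\}\\
  &\leq C\tau_j^{-2}\,\calE_{\lambda,j}(\varphi).
  \end{split}
\end{align}

\paragraph{Step 4: summing the levels.}
We have $\E\{\varphi(x)^2/\omega(x)\}=\Var_\pi\varphi$. Hence any random variable $Y$ satisfies
\[
  \big(\E\{Y\varphi(x)\}\big)^2\leq\E\{Y^2\omega(x)\}\Var_\pi\varphi.
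\]
For $Y=\eta(x)$, the first factor on the right is at most $C$. For $Y=S_j1_{\calG^c}$ it is at most $CN^{-2}$. This follows from H\"older's inequality, \eqref{eq:bad}, and the crude bound $\|S_j\|_{L^4}\leq CN$ given by lemma \ref{lem:cancel}(a). There are only $J+1\leq CN$ levels, so \eqref{eq:decomp} and \eqref{eq:good} yield
\[
  |\Cov_{\pi_\lambda}(V,\varphi)|\leq C\sum_j\tau_j^{-1}\calE_{\lambda,j}(\varphi)^{1/2}+C(\Var_\pi\varphi)^{1/2}.
\]
By \eqref{eq:levels}, $\sum_j(a_j\tau_j^2)^{-1}\leq CN\sum_j2^{-j/4}\leq CN$. A last application of Cauchy--Schwarz proves \eqref{eq:key}.\qed

\subsection{Comparison with ordinary HMC}
No choice of $(h,\ell)$ gives ordinary HMC the property in theorem \ref{thm:echo}. See \cite{LeeShenTian} for related lower bounds.

\begin{proposition}
  \label{prop:hmc}
  Let $\pi=\calN(0,(1+\beta)^{-1}I)$ with $\beta\in[0,1]$. For ordinary HMC with any fixed $h>0$ and $\ell\geq1$,
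  \[
    \calE(|x|^2)\leq C\min\{N,\ Nh^2\ell^2,\ h^{-4}\}\leq C\ell N^{3/4}.
  \]
  So for any law of $(h,\ell)$, an effective sample of $|x|^2$ costs at least $N^{1/4}/C$ leapfrog steps.
\end{proposition}
\begin{proof}
  By rescaling, take $\beta=0$. Let $x'$ be the proposal, $\alpha$ its acceptance probability, and $D:=|x'|^2-|x|^2$. Leapfrog conserves $|\xi|^2+(1-h^2/4)|x|^2$, so $\Delta H=h^2D/8$. By reversibility, accepted moves with $D>0$ and with $D<0$ contribute equally to $\E\{D^2\alpha\}$. Thus
  \[
    \calE(|x|^2)=\E\{D^2e^{-h^2D/8}1_{D>0}\}=\E\{D^21_{D<0}\}.
  \]
  The middle expression is at most $Ch^{-4}$. This proves the first inequality when $h>1$.

  For $h\leq1$ put $\cos\theta=1-h^2/2$. Then
  \[
    x'=x\cos\ell\theta+\xi\,(1-h^2/4)^{-1/2}\sin\ell\theta.
  \]
  It follows that $\E D\geq0$ and $\Var D\leq CN\sin^2\ell\theta\leq CN\min\{1,h^2\ell^2\}$. Since $\E\{D^21_{D<0}\}\leq\Var D$, the first inequality holds here too.

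  The minimum is at most $N^{1/4}(Nh^2\ell^2)^{1/2}(h^{-4})^{1/4}=\ell N^{3/4}$. For the last claim, average over $(h,\ell)$, take $\varphi=|x|^2$ in \eqref{eq:time}, and use $\Var|x|^2=2N$.
\end{proof}

\section{Tempering with echo moves}
\label{sec:tempering}

\subsection{Replica Exchange Monte Carlo}
\label{sec:remc}
REMC targets the product $\nu_1\times\cdots\times\nu_R$, and keeps the samples of the first replica. We analyze a random scan. Each iteration draws $r$ uniformly from $\{1,\ldots,R\}$, and then makes one of three moves, each with probability $1/3$.
\begin{enumerate}
\item \emph{Exploration.} Update $x_r$ with a local kernel, reversible for $\nu_r^{s_r}$.
\item \emph{Communication.} If $r<R$, propose to swap replicas $r$ and $r+1$, with the usual Metropolis test. If $r=R$, apply the \emph{hot kernel} to replica $R$.
\item \emph{Target update.} Take a random walk step in $x_1$.
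\end{enumerate}
The hot kernel is reversible for $\nu_R$, and is the only source of new labels. Let $g\in(0,1]$ be a lower bound for its spectral gap. Independent draws from the prior have $g=1$.

Our benchmark is the \emph{collapsed} chain, in which the positions have been integrated out exactly. Its state is $(s_1,\ldots,s_R)$, and its target is $w_1\times\cdots\times w_R$. Moves 1 and 3 do nothing. Swaps are tested using the weights $w_r$, and the hot move redraws $s_R$ with probability $g$. Let $\bar\calT$ be the supremum of \eqref{eq:time} for this chain, over functions of $s_1$.

\subsection{Cost per effective sample}

\begin{theorem}
  \label{thm:remc}
  Let the ladder be regular with spacing $c/\sqrt N$, and explore with algorithm \ref{alg:echo}, using the constants of theorem \ref{thm:echo}. Then every non-constant, square integrable function $f(s_1,x_1)$ of the target replica satisfies
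  \[
    \calT(f)\leq C(N+\bar\calT),\qquad\mbox{and}\qquad\bar\calT\leq6e^{3\Omega}R\,(4R+1/g).
  \]
  In particular, suppose $R=O(\sqrt N)$, $\Omega=O(1)$, $1/g=O(\sqrt N)$, and a step of the hot kernel costs $O(R)$. Then the cost per effective sample is $O(N)$, uniformly in $f$ and in the number of modes.
\end{theorem}
\begin{proof}
  Let $\varphi$ be a bounded function of all replicas, and $\bar\varphi$ its mean given the labels. The two Dirichlet forms are
  \begin{align*}
    \calE(\varphi)&=\frac1{3R}\Big[\sum_r\calE^{loc}_r+\sum_{r<R}\calE^{swap}_r+\calE^{hot}\Big]+\frac13\calE_{rw},\\
    \bar\calE(\bar\varphi)&=\frac1{3R}\Big[\sum_{r<R}D_r+gD_R\Big].
  \end{align*}
  The terms in the first line are the forms of the individual moves, evaluated at $\varphi$. For $r<R$, $D_r$ is the form of the collapsed swap at $\bar\varphi$. Also $D_R:=\E\Var\{\bar\varphi\g s_1,\ldots,s_{R-1}\}$.

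  We first show that $\bar\calE(\bar\varphi)\leq C\calE(\varphi)$. Jensen's inequality and the gap give $gD_R\leq\calE^{hot}$. For $r<R$, freeze all replicas other than $r$ and $r+1$. Write $\varphi_{ab}(x,y)$ for the value of $\varphi$ with $(a,x)$ in place $r$ and $(b,y)$ in place $r+1$. Put
  \begin{align*}
    \mu(x,y)&:=\nu_r^a(x)\nu_{r+1}^b(y),&W&:=w_r(a)w_{r+1}(b),\\
    \mu'(x,y)&:=\nu_{r+1}^a(x)\nu_r^b(y),&W'&:=w_{r+1}(a)w_r(b).
  \end{align*}
  Exchanging the two labels changes the conditional mean of $\varphi$ by
  \begin{align*}
    &\int\varphi_{ab}(x,y)\,\mu-\int\varphi_{ba}(y,x)\,\mu'
    =\int\big[\varphi_{ab}(x,y)-\varphi_{ba}(y,x)\big]\mu\\
    &\qquad+\int\varphi_{ba}(y,x)\,\nu_r^a(x)\,(\nu_{r+1}^b-\nu_r^b)(y)
    +\int\varphi_{ba}(y,x)\,(\nu_r^a-\nu_{r+1}^a)(x)\,\nu_r^b(y).
  \end{align*}
  Call the three terms on the right $I_1$, $I_2$ and $I_3$.

  By lemma \ref{lem:moments}, $\int\mu^2/\min\{\mu,\mu'\}\leq1+\int\mu^2/\mu'\leq C$. Therefore
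  \[
    I_1^2\leq C\int\big[\varphi_{ab}(x,y)-\varphi_{ba}(y,x)\big]^2\min\{\mu,\mu'\}.
  \]
  Let $\calE_r^s$ be the form of the echo kernel for $\nu_r^s$. In $I_2$, apply \eqref{eq:shift} in $y$, and then Cauchy--Schwarz in $x$, using $\int(\nu_r^a)^2/\nu_{r+1}^a\leq C$. In $I_3$, apply \eqref{eq:shift} in $x$. We get
  \begin{align*}
    I_2^2&\leq C\int\calE_r^b\big(\varphi_{ba}(\cdot,x)\big)\,\nu_{r+1}^a(x)\dd x,\\
    I_3^2&\leq C\int\calE_{r+1}^a\big(\varphi_{ba}(y,\cdot)\big)\,\nu_r^b(y)\dd y.
  \end{align*}
  Multiply the three bounds by $\min\{W,W'\}$. For the first, use $\min\{W,W'\}\min\{\mu,\mu'\}\leq\min\{W\mu,W'\mu'\}$. For the others, use $\min\{W,W'\}\leq W'$. Sum over $a$ and $b$, and average over the frozen replicas. By Jensen's inequality,
  \[
    D_r\leq C\big(\calE_r^{swap}+\calE_r^{loc}+\calE_{r+1}^{loc}\big).
  \]
  Summing over $r$ proves $\bar\calE(\bar\varphi)\leq C\calE(\varphi)$.

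  Now write $f=\bar f(s_1)+f^\circ$, where $\bar f:=\E\{f\g s_1\}$. Then
  \[
    \Cov(\bar f,\varphi)^2=\Cov(\bar f,\bar\varphi)^2\leq C\bar\calT\,\Var f\;\calE(\varphi).
  \]
  The part $f^\circ$ has mean zero given everything except $x_1$. So \eqref{eq:rw} gives $\Cov(f^\circ,\varphi)^2\leq CN\Var f\;\calE(\varphi)$. This proves the bound on $\calT(f)$.

  To bound $\bar\calT$ we use a standard path argument, as in \cite{MadrasZheng}. Let $\bar\varphi$ be any function of the labels. Draw $\sigma=(s_1,\ldots,s_R)$ from equilibrium, and obtain $\sigma'$ by redrawing $s_1$. Join $\sigma$ to $\sigma'$ by swapping $s_1$ up to place $R$, replacing it, and swapping the new label back down.

  At each stage of the ascent, the configuration determines $\sigma$, and its equilibrium probability is at least $e^{-2\Omega}$ times that of $\sigma$. The same holds for the descent and $\sigma'$. Also $w_1\leq e^\Omega w_R$. So the change in $\bar\varphi$ during a move of index $r\leq R$ has second moment at most $2e^{3\Omega}D_r$. By the triangle inequality in $L^2$ and Cauchy--Schwarz,
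  \begin{align*}
    \tfrac12\E\big\{(\bar\varphi(\sigma)-\bar\varphi(\sigma'))^2\big\}
    &\leq e^{3\Omega}\Big(2\sum_{r<R}\sqrt{D_r}+\sqrt{D_R}\Big)^2\\
    &\leq e^{3\Omega}(4R+1/g)\,3R\,\bar\calE(\bar\varphi).
  \end{align*}
  The left side is at least $\Cov(\bar f,\bar\varphi)^2/\Var\bar f$ for any non-constant $\bar f(s_1)$, which gives the bound on $\bar\calT$.

  Finally, the hot kernel is used with probability $1/(3R)$. Under the last set of hypotheses, proposition \ref{prop:exact} shows that an iteration has bounded expected cost.
\end{proof}

\subsection{Selecting the number of leapfrog steps}
The term $4R+1/g$ says that the hottest replica may relax $R$ times more slowly than an independent sampler, without changing the order of the bound. This is the reasoning behind the leapfrog heuristic of \cite{Langmore}, which sets
\[
  \ell\approx\frac{\pi}{2}\,\frac{\mbox{largest scale of }\nu_R}{h_R\sqrt{1+\gamma}}
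\]
for all replicas. Theorem \ref{thm:remc} confirms that reasoning without ELE. But it also needs the other replicas to satisfy \eqref{eq:shift}, and short trajectories of ordinary HMC do not achieve this.

In the model problem, the usual choices give $h_r$ of order $N^{-1/4}$ and $\gamma$ of order $\sqrt N$. The heuristic then gives integration times $h_r\ell$ of order $N^{-1/4}$, which is case (c) below.

\begin{theorem}
  \label{thm:lower}
  Run the scheme of section \ref{sec:remc} on the model problem \eqref{eq:model}, with any $R$, any temperatures, and any hot kernel. There is a universal constant $C$ such that:
  \begin{enumerate}
  \item[(a)] For any reversible local kernels, $\calT(s_1)\geq N/C$.
  \item[(b)] Suppose replica $r$ uses ordinary HMC with any law of $(h_r,\ell_r)$, and let $\bar\ell:=R^{-1}\sum_r\E\ell_r$. Then $\bar\ell\,\calT(s_1)\geq N^{5/4}/C$.
  \item[(c)] If in addition $h_r\ell_r\leq\kappa N^{-1/4}$ for all $r$, then $\calT(s_1)\geq N^{3/2}/(C(1+\kappa^2))$.
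  \end{enumerate}
\end{theorem}
\begin{proof}
  Let $\chi$ equal $1$ on $[0,2/3]$, equal $0$ on $[5/6,\infty)$, and be linear in between. Take
  \[
    \varphi:=\sum_rs_r\,\chi(|x_r|^2/N).
  \]
  Since $\E|x_1|^2=N/2$, Markov's inequality gives $\Cov(s_1,\varphi)=\E\chi(|x_1|^2/N)\geq1/4$.

  Swaps leave $\varphi$ unchanged. The hot kernel has $\calE^{hot}\leq2\rmP[|x_R|^2\leq5N/6]\leq CN^{-2}$. A random walk proposal that raises $|x_1|^2$ by $D>0$ is accepted with probability $e^{-D}$, so reversibility gives $\calE_{rw}(|x_1|^2)\leq C$. Since $\chi$ is Lipschitz,
  \[
    \calE(\varphi)\leq\frac{C}{N^2}\Big(1+\frac1R\sum_r\calE_r^{loc}(|x_r|^2)\Big).
  \]
  For any reversible kernel, $\calE_r^{loc}(|x_r|^2)\leq2\Var|x_r|^2\leq4N$. In cases (b) and (c), proposition \ref{prop:hmc} bounds it by $CN^{3/4}\E\ell_r$ and by $C\kappa^2\sqrt N$. Now apply \eqref{eq:time}.
\end{proof}

On the model problem, echoes therefore attain the order that REMC would have with an exact within-mode sampler of unit cost.

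Three extensions remain open. We have treated a random scan, and not the deterministic even-odd scan used in \cite{Langmore,Syed}. Our constants depend on $L$, so ill-conditioned modes must still be preconditioned. Lastly, the proof uses contraction within each mode, and does not cover temperatures at which modes merge.

\appendix

\section{Supporting Lemmas}
\label{app:lemmas}

Put $F_t:=\nabla U_t$ for $|t|\leq t_0$, and choose $c:=t_0/20$. Then $|\lambda|+9\tau_j\leq t_0$. If $F$ is $F_t$ or $\nabla V$, regularity gives $\|F(0)\|_p\leq C$ and
\begin{align}
  \label{eq:holder}
  \|D^kF(x)[v_1,\ldots,v_k]\|_p\leq C\prod_i\|v_i\|_{kp},\qquad1\leq k\leq5.
\end{align}
In the mean-field case this is the definition. In the finite-range case it follows from H\"older's inequality and the bounded degree of the graph. The constant in \eqref{eq:holder} does not depend on $p$.

Let $\int^{(h)}$ denote the trapezoid rule with spacing $h$, and let $h=0$ mean exact integration. At its grid times $u\in[0,T]$, a block with input momentum $\xi$ satisfies
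\begin{align}
  \label{eq:block}
  \begin{split}
  x(u)&=x(0)+u\xi-\int^{(h)}_{[0,u]}(u-v)F_t(x(v))\dd v,\\
  \xi(T)&=\xi-\int^{(h)}_{[0,T]}F_t(x(v))\dd v.
  \end{split}
\end{align}
For $h=0$ these are Hamilton's equations, and we speak of an \emph{exact pass}.

\subsection{Stability of a pass}
The next lemma combines the contraction of short Hamiltonian trajectories \cite{MangoubiSmith} with exponential weights in the manner of \cite{CombesThomas}.

\begin{lemma}
  \label{lem:stable}
  There are $T\in(0,1]$ and $\rho\in(0,1)$, depending only on $L$, with the following property. Let each $A_b(v)$ be an average of Hessians of $U_t$. Suppose $\delta_{b+1}(0)=\delta_b(T)$ and
  \[
    \delta_b(u)=\delta_b(0)+f_b(u)-\int^{(h)}_{[0,u]}(u-v)A_b(v)\delta_b(v)\dd v.
  \]
  Then, for every $p\geq2$,
  \[
    \sup_u\|\delta_b(u)\|_p\leq C\rho^b\|\delta_1(0)\|_p+C\sum_{a\leq b}\rho^{b-a}\sup_u\|f_a(u)\|_p.
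  \]
\end{lemma}
\begin{proof}
  The weights in the integral are non-negative and total $u^2/2$, also for $h>0$. For small $T$, \eqref{eq:holder} shows that the integral operator has norm at most $1/2$ with respect to $\sup_u\|\cdot\|_p$. Summing its Neumann series gives
  \[
    \sup_u\|\delta_b(u)\|_p\leq2\|\delta_b(0)\|_p+2\sup_u\|f_b(u)\|_p.
  \]
  It also shows that $\delta_b(T)$ is within $2\sup_u\|f_b(u)\|_p$ of $M_b\delta_b(0)$, where
  \[
    M_b=I-\tfrac12T^2\bar A_b+O(T^4)
  \]
  and $\bar A_b$ is an average of the $A_b(v)$. It remains to show that a product $P$ of $n$ such matrices has norm at most $C\rho^n$ with respect to $\|\cdot\|_p$.

  Since $I/(2L)\preceq\bar A_b\preceq CI$, the Euclidean norm of $M_b$ is at most $1-T^2/(4L)+CT^4$. This settles the mean-field case.

  In the finite-range case, fix a vertex $k$ and work in its connected component. Let $K$ be diagonal with $K_{ii}=e^{\varepsilon\,\mathrm{dist}(i,k)}$. For small $\varepsilon$, depending only on $L$, each $KA_b(v)K^{-1}$ is within $1/(8L)$ of $A_b(v)$ in Euclidean norm. The same expansion, with $T$ small, then bounds the Euclidean norm of $KM_bK^{-1}$ by $\rho:=1-T^2/(8L)$. Hence $|P_{ik}|\leq\rho^ne^{-\varepsilon\,\mathrm{dist}(i,k)}$. Balls in the graph grow polynomially, so the absolute row and column sums of $P$ are at most $C\rho^n$. Schur's test finishes the proof.
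\end{proof}

We fix this $T$, and choose $m_0$ so that $\rho^{m_0}\leq1/4$.

\begin{proof}[Proof of lemma \ref{lem:moments}]
  Write $F_t(x)=F_t(0)+Ax$, where $A$ is an average of Hessians. Then lemma \ref{lem:stable} applies to \eqref{eq:block} itself. An exact pass with standard normal momenta preserves $\pi_t$. So for $X\sim\pi_t$ and any number $n$ of blocks,
  \[
    \E\|X\|_p\leq C\rho^n\,\E\|X\|_p+C.
  \]
  The left side is finite, and taking $n$ large gives $\E\|X\|_p\leq C$.

  The norm $\|\cdot\|_p$ is $N^{-1/p}$-Lipschitz. Concentration for strongly log-concave measures \cite{Ledoux} therefore gives
  \[
    \rmP\big[\|X\|_p>C+u\big]\leq\exp\{-u^2N^{2/p}/(4L)\}.
  \]
  The same holds for each momentum. Both claims about $B_p$ follow.

  Let $\Gamma(t):=\log\int e^{-U_t}$. The Poincar\'e inequality gives
  \[
    0\leq\Gamma''(t)=\Var_{\pi_t}V\leq2L\,\pi_t(|\nabla V|^2)\leq CN.
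  \]
  Hence $\log\pi(\omega^k)=\Gamma(k\lambda)-k\Gamma(\lambda)+(k-1)\Gamma(0)\leq CN\lambda^2\leq C$ for $|k|\leq5$.
\end{proof}

\subsection{Dependence on the temperatures}
Fix $z$, and consider quantities depending on $(t,t')\in[-9\tau_j,9\tau_j]^2$. For a vector $v$, write $v\prec a$ if for every $p$ there are $C$ and $p'$, depending only on $p$ and $L$, such that
\[
  \sup_{t,t'}\|\partial^\alpha v\|_p\leq C\,a\,B_{p'}^C\qquad\mbox{for all }|\alpha|\leq3.
\]
The derivatives are taken in $(t,t')$. For scalars, use the absolute value. Since $B_{p'}\geq m$, this notation absorbs fixed powers of $m$.

Let $\theta$ be one of $\lambda$, $\lambda+t$ and $\lambda+t'$. Let $F$ be $F_\theta$ or $\nabla V$. If $x\prec1$ and $v_i\prec a_i$, the chain rule and \eqref{eq:holder} give
\begin{align}
  \label{eq:rules}
  \begin{split}
  &F(x)\prec1,\qquad DF(x)[v_1]\prec a_1,\\
  &D^2F(x)[v_1,v_2]\prec a_1a_2,\qquad v_1\cdot v_2\prec Na_1a_2.
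  \end{split}
\end{align}
The third relation is where six derivatives of $U$ and $V$ are used.

\begin{lemma}
  \label{lem:pass}
  Consider a pass for $U_\theta$ of at most $m$ blocks, with step $h\geq0$. Suppose its starting position and input momenta are $\prec1$.
  \begin{enumerate}
  \item[(i)] All its positions and output momenta are $\prec1$.
  \item[(ii)] Run an exact pass with the same input momenta, from a position that differs by $\prec a$, where $a\in\{0,1\}$. Then the positions in block $b$ differ by $\prec h^2+a\rho^b$.
  \item[(iii)] The change in $H_\theta$ over the pass is $\prec Nh^2$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (i) We induct on $|\alpha|$, for all $p$ at once. For $\alpha=0$, write $F_\theta(x)=F_\theta(0)+Ax$ and apply lemma \ref{lem:stable}. For $\alpha\neq0$, the derivative $\partial^\alpha[F_\theta(x)]$ equals $\nabla^2U_\theta(x)\,\partial^\alpha x$ plus terms involving only lower derivatives of $x$. These terms are bounded by \eqref{eq:holder} and the induction hypothesis. So lemma \ref{lem:stable} applies to $\partial^\alpha x$. The output momenta are then bounded using \eqref{eq:block}.

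  (ii) Let $\tilde x$ be the exact trajectory. By (i) and \eqref{eq:rules}, it is $\prec1$, and so are its velocity and acceleration. Hence the first two $v$-derivatives of $F_\theta(\tilde x(v))$ are $\prec1$. The error bound for the trapezoid rule shows that $\tilde x$ satisfies the equations \eqref{eq:block} of step $h$, up to defects $\prec h^2$.

  The difference $\delta=x-\tilde x$ thus solves the recursion of lemma \ref{lem:stable}, with $A=\int_0^1\nabla^2U_\theta(\tilde x+s\delta)\dd s$ and forcing $\prec h^2$. This gives the claim for $\alpha=0$. The derivative $\partial^\alpha\delta$ solves the same recursion, with added forcing from the terms $(\partial^{\alpha'}A)\,\partial^{\alpha-\alpha'}\delta$, $\alpha'\neq0$. By (i), \eqref{eq:holder} and induction, these have norm at most $C(h^2+a\rho^b)B_{p'}^C$ in block $b$. The sum in lemma \ref{lem:stable} enlarges this by at most a factor $m$.

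  (iii) Apply (ii) to a single block, with $a=0$. The final positions of the leapfrog and exact blocks differ by $\prec h^2$. By \eqref{eq:block}, so do the final momenta. The exact block conserves $H_\theta$. Integrate $\nabla H_\theta\prec1$ along the segment joining the two end points, and use \eqref{eq:rules}. The error of one block is $\prec Nh^2$, and there are at most $m$ blocks.
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:cancel}]
  (a) Put $\zeta:=(\Theta_t)^{-1}z$, with position $y$. Inverse passes are passes, so three applications of lemma \ref{lem:pass}(i) show that all components of $\zeta$ are $\prec1$. Since $z=\Theta_t\zeta$, it is enough to prove
  \begin{align}
    \label{eq:half}
    H_\lambda(\Theta_v\zeta)-H_\lambda(\zeta)\prec N4^{-j}\qquad\mbox{for }v=t\mbox{ and }v=t'.
  \end{align}

  Let $z_1:=(\Phi^j_{\lambda+v})^{-1}\zeta$ and $z_2:=\Phi^{j-1}_{\lambda+v}z_1$, and let $y_2$ be the position of $z_2$. Their components are also $\prec1$. Using $H_{\lambda+v}=H_\lambda+vV$, the left side of \eqref{eq:half} equals
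  \begin{align*}
    v\,[V(y)-V(y_2)]&+[H_{\lambda+v}(z_1)-H_{\lambda+v}(\zeta)]\\
    &+[H_{\lambda+v}(z_2)-H_{\lambda+v}(z_1)]+[H_\lambda(\Theta_v\zeta)-H_\lambda(z_2)].
  \end{align*}
  The last three brackets are energy errors of passes. They are $\prec N4^{-j}$ by lemma \ref{lem:pass}(iii).

  For the first bracket, note that $y$ and $y_2$ are the final positions of $\Phi^j_{\lambda+v}z_1$ and $\Phi^{j-1}_{\lambda+v}z_1$. If $j\geq1$, these two passes use the same momenta in their last $m_{j-1}$ blocks. Over those blocks, compare both with one exact pass, using lemma \ref{lem:pass}(ii). Since $\rho^{m_{j-1}}\leq4^{-j}$, we get $y-y_2\prec4^{-j}$. For $j=0$ this holds because $y,y_2\prec1$. By \eqref{eq:rules}, $V(y)-V(y_2)\prec N4^{-j}$. This proves \eqref{eq:half}.

  (b) Now put $\zeta:=\Phi^J_\lambda z$, with position $y$. Let $z(t):=(\Phi^J_{\lambda+t})^{-1}\zeta$, with position $x(t)$. Then
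  \[
    H_\lambda(z(t))=H_\lambda(\zeta)+t\,[V(y)-V(x(t))]+e(t),
  \]
  where $e(t):=H_{\lambda+t}(z(t))-H_{\lambda+t}(\zeta)\prec N4^{-J}$. Since $x(0)=x$,
  \[
    G_J=V(y)-V(x)+e'(0).
  \]

  Draw $\tilde x\sim\pi_\lambda$ independently of $z$, and add $\|\tilde x\|_p$ to $B_p$. Run an exact pass for $U_\lambda$ from $\tilde x$, with the momenta of $z$. Its final position $\tilde y$ has law $\pi_\lambda$ and is independent of $x$. By lemma \ref{lem:pass}(ii), $V(y)-V(\tilde y)\prec N4^{-J}$. Averaging given $x$,
  \[
    \bar G_J(x)+V(x)-\pi_\lambda(V)=\E\{V(y)-V(\tilde y)+e'(0)\g x\}.
  \]
  By lemma \ref{lem:moments}, the right side has $L^4$ norm at most $CN4^{-J}(J+1)^C$. This is bounded, because $4^{-J}\leq N^{-4/3}$ and $J\leq1+\log_2N$.
\end{proof}

\end{document}
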